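# A Short Proof of Fisher Consistency for Transcriptome-Wide Root Causal Inference

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Transcriptome-Wide Root Causal Inference (TWRCI) algorithm of Strobl and Gamazon annotates genetic variants, reconstructs a causal graph and estimates the root causal effects of genes on a phenotype. Its consistency proof passes through eight lemmas, a proposition and the correctness of the PC algorithm. We give a simpler, self-contained proof from the same hypotheses. Absorbing the unselected variants into the noise yields one independence lemma, which accounts for every stage of the algorithm. The argument also exposes a gap. TWRCI leaves ties in its choice of a sink vertex unresolved, and the theorem is false if they are resolved arbitrarily. We resolve them with scores that the algorithm already computes, prove every conclusion of the theorem, and show that any other resolution misannotates a variant.

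## 1 Introduction

A root causal gene is one whose expression level is the first to be disturbed on a causal route to disease [1, 2]. Strobl and Gamazon introduced TWRCI to find such genes without experiments [1]. Their main theorem states that, at the population level, TWRCI recovers the direct causal variants, the causal graph and the conditional root causal effects (CRCEs) of the genes that cause the phenotype.

The only earlier proof that we know is the original one. It analyzes each stage of TWRCI separately and repeatedly checks that paths through latent variables are blocked. We instead remove the latent variables once, at the start.

This paper contributes three results:

1. We derive the theorem from one elementary independence lemma and one lemma on sequencing depth, without adding a hypothesis on the causal model.
2. We show that the sink criterion of [1, Lemma 4] can accept a non-sink, so the theorem cannot hold for arbitrary tie-breaking. We identify exactly which resolutions of the ties give correct annotations.
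3. We prove that the almost sure limit in the theorem exists, a point that the original argument takes for granted.

## 2 Results

### 2.1 Overview of the proof

#### 2.1.1 Setup

TWRCI keeps the set $T$ of variants associated with the phenotype $Y$. We merge the remaining direct causal variants of each gene into its error term. The exchangeability assumption makes these enlarged errors independent of one another and of $T$. Every independence that we need then has the same source: a function of $W$ and fresh noise is independent of the other variables given $W$ (Lemma 2).

#### 2.1.2 Annotation and Causal Order

TWRCI removes one vertex per round, together with the variants that the vertex wins in a comparison of regression scores. For a sink, one side of every comparison is zero. A sink scores zero on the variants of the other vertices, and the other vertices score zero on its variants. A single loop invariant therefore gives the annotations of the phenotype, the annotations of the genes and the causal order.

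#### 2.1.3 Graph and CRCEs

Given its parents, a gene depends on its descendants and on nothing else. This one statement verifies both graph routines. The recovered parents and annotations then supply exactly the conditioning set in the definition of the CRCE.

### 2.2 Ties cannot be resolved arbitrarily

Line 11 of [1, Algorithm 4] selects a gene that is least dependent on the variants it has not won. Every sink attains dependence zero. However, a non-sink can win the variants of its child and thereby also attain zero. The proof of [1, Lemma 4] excludes this possibility by applying to a non-sink a lemma that assumes a sink. Proposition 1 gives a model that meets all of the hypotheses and in which choosing the tied non-sink reverses an edge.

We resolve a tie in favor of the gene whose winnings were least contested (Methods 4.4.2). The chosen gene still minimizes the original criterion, so the result is an execution of the algorithm as printed. The rule has no effect when the minimizer is unique.

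## 3 Discussion

The proof of Theorem 1 uses exchangeability once and faithfulness only for directed paths and common children. It needs no analysis of blocked paths and no correctness theorem for PC. It also treats ancestors and non-ancestors of the phenotype alike during annotation. Our Lemma 1 is no shorter than its counterpart in [1], because it also establishes the existence of the limit.

The model, the algorithm and the strategy of induction on sinks come from [1]. The closest other work is the peeling algorithm of Li, Shen and Pan for linear Gaussian models [3]. Their Proposition 5 recognizes a sink by an instrument that predicts no other variable, and our tie rule adapts that idea. Recursive removal of vertices also underlies MARVEL [4]. Deriving independence directly from structural equations is classical [5]. We use the standard argument for the PC skeleton search [6], and total conditioning [7] to isolate the parents of the phenotype. The martingale step follows Doob's approach to posterior consistency [8].

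The result has the same limitations as the original. It concerns population regressions at infinite sequencing depth and a conditional independence oracle, so it gives no finite sample guarantee. Within that scope, TWRCI is consistent once its ties are resolved correctly.

## 4 Methods

This section restates the setting and algorithm of [1] and states our results. All proofs appear in Section 5.

### 4.1 Background

A *structural equation model* writes each vertex $Z$ of a finite directed acyclic graph $\mathbb G$ as $Z=f_Z(\mathrm{Pa}(Z),E_Z)$, with mutually independent errors $E_Z$. Each vertex counts as its own ancestor and descendant, and it *causes* its other descendants. A *sink of* a set $A$ is a member of $A$ with no child in $A$. We identify a singleton with its element.

*D-separation faithfulness* requires d-connected variables to be conditionally dependent. We use only two cases. Two variables outside a set $W$ are dependent given $W$ if

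- **(F1)** they are joined by a directed path that avoids $W$, such as a single edge; or
- **(F2)** they have a common child in $W$.

### 4.2 Model of Variants, Genes and the Phenotype

The vertices are latent variables $L$, variants $S$, nonnegative expression levels $\widetilde X$ (*genes*) and a phenotype $Y$. Genes and $Y$ are integrable. Latent variables and variants have their parents in $L$, while genes and $Y$ have theirs in $S\cup\widetilde X$. Each gene has at least one parent in $S$, and each variant has at most one child. For $Z\in\widetilde X\cup Y$, put
$$S_Z=\mathrm{Pa}(Z)\cap S,\qquad V_Z=\mathrm{Pa}(Z)\cap\widetilde X .$$

Genes are observed through Poisson counts. An almost sure limit requires all depths to live on one probability space, so we let the reads accumulate. Given the model variables and the batch $B$, the reads of the genes arrive as independent Poisson processes with rates $\widetilde X_i\pi_{iB}$. The mapping efficiencies $\pi_{iB}$ and the total rate $\Lambda=\sum_i\widetilde X_i\pi_{iB}$ are positive.

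Let $X_i^{(n)}$ be the count of gene $i$ at depth $n$. Depth may mean either elapsed time or total number of reads, and our proof covers both. In either case the library size $N_n=\sum_iX_i^{(n)}$ tends to infinity almost surely. Define
$$\widehat X_i^{(n)}=\frac{X_i^{(n)}}{N_n}\frac{\Lambda}{\pi_{iB}},$$
with value zero if $N_n=0$. The *Lipschitz continuity* assumption of [1] says that, for a response $Z$, genes $\widetilde X_I$ and variants $S'$, some constant $c$ satisfies
$$\mathbb E\left|\mathbb E(Z\mid\widetilde X_I,S')-\mathbb E(Z\mid X_I^{(n)},S',B)\right|\le c\sum_{i\in I}\mathbb E\left|\widetilde X_i-\widehat X_i^{(n)}\right| \tag{1}$$
for all large $n$.

**Lemma 1.** *Under (1), $\mathbb E(Z\mid X_I^{(n)},S',B)\to\mathbb E(Z\mid\widetilde X_I,S')$ in $L^1$ and almost surely.*

As in [1], the scores below are computed from the limiting regressions, and an oracle answers the independence queries. We therefore write both in terms of $\widetilde X$. The original pseudocode sometimes uses a count as the response or tested variable. Given $B$, a count is a leaf attached to its gene and has the same d-connections, so this choice affects no independence statement used here.

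### 4.3 Conditional Root Causal Effects

Let $T=\{t\in S:t\not\perp\!\!\!\perp Y\}$. The CRCE of a gene $Z$ is
$$\Gamma_Z=\mathbb E(Y\mid E_Z,S_Z,D)-\mathbb E(Y\mid D),\qquad D=V_Z\cup(T\setminus S_Z). \tag{2}$$

### 4.4 Algorithm

#### 4.4.1 Variable Selection

TWRCI computes $T$, the selected genes $R$ and the nuisance genes $H$ [1, Algorithm 2]:
$$R=\{Z\in\widetilde X:Z\not\perp\!\!\!\perp T\},\qquad H=\{Z\in\widetilde X\setminus R:Z\not\perp\!\!\!\perp T\mid R\}.$$
Write $Q=R\cup Y$ and $T_Z=S_Z\cap T$, and let $T_0$ be the set of childless variants in $T$. The theorem makes two assumptions about these sets.

- *Relevance:* $T_Z\ne\emptyset$ for every $Z\in R$.
- *Exchangeability:* among the sets $T$ and $S_Z\setminus T$, for genes $Z\notin\mathrm{Anc}(Y)$, no two share a latent ancestor.

Define the enlarged error $\xi_Z=(E_Z,S_Z\setminus T)$, so that
$$Z=f_Z(V_Z,T_Z,\xi_Z),\qquad Z\in\widetilde X\cup Y. \tag{3}$$

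**Lemma 2.** *Under faithfulness and exchangeability, the vector $T$ and the enlarged errors are mutually independent. Moreover, let $Z\in\widetilde X\cup Y$, and let $W,W'\subseteq T\cup\widetilde X\cup Y$ contain no descendant of $Z$. Then $Z\perp\!\!\!\perp W'\mid W$ if either*

*(a) $V_Z\cup T_Z\subseteq W$; or*

*(b) $T\cap\mathrm{Anc}(Z)\subseteq W$ and $W\cup W'\subseteq T$.*

#### 4.4.2 Annotation and Causal Order

Algorithms 3 and 4 of [1] together form one loop. It maintains the remaining vertices $A$ and the remaining variants $T'$, starting from $A=Q$ and $T'=T$. For $Z\in A$ and $t\in T'$, define the scores
$$\Delta(Z,t)=\mathbb E\left|\frac{\partial\,\mathbb E(Z\mid T')}{\partial t}\right|,\qquad \gamma(Z,t)=\mathbb E\left|\frac{\partial\,\mathbb E(Z\mid A\setminus Z,H,T')}{\partial t}\right| .$$
These are absolute coefficients when the regressions are linear. Methods 4.4.3 of [1] assumes that the scores are finite and that equality of conditional means is equivalent to equality of conditional distributions. We use this standing assumption in the same form as [1]: *a score is zero exactly when the response is independent of $t$ given the other regressors.*

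The *rival score* and the set of variants *won* by $Z$ are
$$\delta(Z,t)=\max_{Z'\in A\setminus Z}\Delta(Z',t),\qquad U_Z=\{t\in T':\gamma(Z,t)\ge\delta(Z,t)\},$$
where an empty maximum is zero. The oracle supplies a measure of dependence $C_Z\ge0$ such that
$$C_Z=0\iff Z\perp\!\!\!\perp T'\setminus U_Z\mid(A\setminus Z)\cup H\cup U_Z .$$

The first round chooses $Z=Y$, and each later round chooses a minimizer $Z$ of $C_Z$. The algorithm records the annotation $P_Z=U_Z$ and puts $Z$ at the front of an order $K$. It then deletes $Z$ from $A$ and $U_Z$ from $T'$, and continues until $A$ is empty.

The original description does not say which minimizer to choose. We specify this as follows.

> **Tie rule.** Among the minimizers of $C_Z$, choose any that minimizes $M_Z=\max_{t\in U_Z}\delta(Z,t)$.

#### 4.4.3 Graph Discovery

Algorithm 5 of [1] starts from the complete undirected graph on $R$. At level $l=0,1,\dots$, it considers each ordered adjacent pair $(Z,Z')$ and each set $W$ of $l$ neighbors of $Z$ other than $Z'$. It deletes the edge if $Z\perp\!\!\!\perp Z'\mid W\cup H\cup P_Z$. It stops after level $l$ if no adjacent pair has more than $l$ such neighbors, and then orients the edges by $K$ to obtain $\widehat{\mathbb G}$.

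Algorithm 6 of [1] adds the edge $Z\to Y$ when $Z\not\perp\!\!\!\perp Y\mid\mathrm{Pa}_{\widehat{\mathbb G}}(Z)\cup H\cup P_Z$. By design, this edge records direct or indirect causation.

#### 4.4.4 CRCE Estimation

For each gene with $Z\to Y$ in $\widehat{\mathbb G}$, TWRCI sets $\widehat D=\mathrm{Pa}_{\widehat{\mathbb G}}(Z)\cup(T\setminus P_Z)$ and returns
$$\widehat\Gamma_Z^{(n)}=\mathbb E(Y\mid Z^{(n)},\widehat D^{(n)},B)-\mathbb E(Y\mid\widehat D^{(n)},B).$$
The superscript replaces each gene by its count at depth $n$. We can now state the main result.

**Theorem 1.** *(Fisher consistency) Assume d-separation faithfulness, relevance, exchangeability, Lipschitz continuity and a conditional independence oracle. Run TWRCI with the tie rule. Then $R$ contains every gene that causes $Y$, and:*

1. *$P_Y=S_Y\cup T_0$, and $P_Z=T_Z$ for all $Z\in R$. In particular, $P_Z=S_Z$ for every gene that causes $Y$.*
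2. *$\widehat{\mathbb G}$ equals $\mathbb G$ on $R$, and it contains $Z\to Y$ exactly when the gene $Z$ causes $Y$.*
3. *$\widehat\Gamma_Z^{(n)}\to\Gamma_Z$ almost surely for every gene that causes $Y$.*

*The direct causes of $Y$ are also identified exactly: they are the $Z\in T\cup R$ with $Y\not\perp\!\!\!\perp Z\mid(T\cup R)\setminus Z$.*

The next result is not needed for the theorem. It shows that the tie rule cannot be omitted.

**Proposition 1.** *Under the same assumptions, every execution that departs from the tie rule misannotates a variant. There is a model satisfying the assumptions in which such an execution misannotates a cause of $Y$ and reverses an edge between two genes that cause $Y$.*

## 5 Supplementary Materials

### 5.1 Proofs

**Proof of Lemma 1.** Given the model variables and $B$, the gene labels of successive reads are independent of one another and of the arrival times, with probabilities $\widetilde X_i\pi_{iB}/\Lambda$. Hence $\mathbb E\widehat X_i^{(n)}\le\mathbb E\widetilde X_i$, and the strong law gives $\widehat X_i^{(n)}\to\widetilde X_i$ almost surely. By dominated convergence,
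$$\mathbb E\left|\widetilde X_i-\widehat X_i^{(n)}\right|\le2\,\mathbb E\left(\widetilde X_i-\widehat X_i^{(n)}\right)^+\to0 .$$
Now (1) gives convergence in $L^1$.

Given $X_I^{(n)}$, the counted reads are placed uniformly in $[0,n]$, or uniformly among the first $n$ reads, whatever the values of the model variables and $B$. Earlier counts thus add no information:
$$\mathbb E(Z\mid X_I^{(n)},S',B)=\mathbb E(Z\mid X_I^{(1)},\dots,X_I^{(n)},S',B).$$
Conditional expectations of an integrable variable along increasing $\sigma$-fields converge almost surely (Lévy's upward theorem [9, Theorem 14.2]). The almost sure limit must equal the $L^1$ limit. $\square$

**Proof of Lemma 2.** By (F1),
$$S_Z\subseteq T\quad\text{whenever } Z\in(\widetilde X\cup Y)\cap\mathrm{Anc}(Y). \tag{4}$$
The sets $T$ and $S_Z\setminus T$, for $Z\in\widetilde X\cup Y$, are pairwise disjoint because a variant has at most one child. No two share a latent ancestor, by (4) and exchangeability. Thus $T$ and the $\xi_Z$ are functions of disjoint sets of errors, and are mutually independent.

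In case (a), $Z$ is a function of $W$ and $\xi_Z$. Iterating (3) writes $(W,W')$ in terms of $T$ and the other enlarged errors, so $\xi_Z$ is independent of $(W,W')$. In case (b), iterating (3) writes $Z$ in terms of $W$ and the enlarged errors, which are jointly independent of $(W,W')$. In both cases $Z$ is a function of $W$ and of noise independent of $(W,W')$. Hence $Z\perp\!\!\!\perp W'\mid W$. $\square$

**Proof of Theorem 1.**

*Step 1: selection.* By (F1) and Lemma 2(b) with $W=\emptyset$, the set $R$ consists exactly of the genes that descend from $T$. It therefore contains every gene that causes $Y$, by (4) and $S_Z\neq\emptyset$. It also follows that all children of vertices in $T\cup Q$ lie in $Q$, so $H$ contains no descendant of $Q$.

A gene outside $R$ with a child $Z\in R$ shares that child with a variant in $T$, by relevance. It thus lies in $H$ by (F2). Since $V_Y\subseteq R$, we obtain
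$$V_Z\subseteq R\cup H\quad\text{for all }Z\in Q. \tag{5}$$

*Step 2: annotation and order.* We claim that the following holds at the start of every round.

> No vertex of $Q\setminus A$ has a descendant in $A$. The set $T'$ consists of the variants in $T$ with a child in $A$, together with $T_0$ in the first round only.

This invariant holds initially by Step 1. Suppose that it holds in the current round, and fix $Z\in A$. Call $t\in T'$ *foreign* if its child lies in $A\setminus Z$. By (F1), every foreign $t$ has $\delta(Z,t)>0$.

Suppose first that $Z$ is a sink of $A$. Its children lie in $Q\setminus A$, so $(A\setminus Z)\cup H$ contains no descendant of $Z$. This set contains $V_Z$, by (5) and the invariant.

- If $t$ is foreign, then $T_Z\subseteq T'\setminus t$. Lemma 2(a) gives $\gamma(Z,t)=0$, so $t\notin U_Z$.
- Suppose that $t$ is not foreign. If a variant in $T$ causes some $Z'\in A\setminus Z$, then its child is neither $Z$ nor in $Q\setminus A$, so that variant is foreign. Thus $T\cap\mathrm{Anc}(Z')\subseteq T'\setminus t$. Lemma 2(b) gives $\delta(Z,t)=0$, so $t\in U_Z$.

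A sink therefore wins exactly the variants that are not foreign, and $M_Z=0$. Since $T_Z\subseteq U_Z$, Lemma 2(a) also gives $C_Z=0$.

Suppose next that the first round is over and that $Z$ has a child $Z'\in A$. Relevance supplies a variant $t\in T_{Z'}$, which is foreign. If $t\in U_Z$, then $M_Z>0$. If $t\notin U_Z$, then $C_Z>0$ by (F2). After the first round, we thus have
$$Z\text{ is a sink of }A\iff C_Z=M_Z=0. \tag{6}$$

The first round chooses the sink $Y$. Each later round chooses a sink by (6), because $A$ always has one. Deleting a sink and the variants that it wins preserves the invariant. This proves part 1, using (4). It also shows that $K$ places parents before children.

*Step 3: the graph.* For $Z\in R$, put $W_Z=(V_Z\cap R)\cup H\cup P_Z$. This set contains $V_Z\cup T_Z$ and no descendant of $Z$. For $Z'\in Q\setminus(W_Z\cup Z)$, Lemma 2(a) and (F1) give
$$Z\perp\!\!\!\perp Z'\mid W_Z\iff Z\text{ does not cause }Z'. \tag{7}$$

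The search deletes no true edge, by (F1). Given two genes of $R$ that are not adjacent in $\mathbb G$, name them so that $Z$ does not cause $Z'$. The members of $V_Z\cap R$ always remain neighbors of $Z$. Unless the edge between $Z$ and $Z'$ has already gone, the search therefore reaches level $|V_Z\cap R|$, runs the test in (7) and deletes it. The skeleton is thus correct, and $K$ orients it correctly. Taking $Z'=Y$ in (7) completes part 2.

The last sentence of the theorem follows from Lemma 2(a) and (F1) in the same way, since $\mathrm{Pa}(Y)\subseteq T\cup R$.

*Step 4: the CRCEs.* Let the gene $Z$ cause $Y$. Then $V_Z\subseteq R$ and $P_Z=S_Z$, so $\widehat D=D$. Lemma 1 gives
$$\widehat\Gamma_Z^{(n)}\to\mathbb E(Y\mid Z,D)-\mathbb E(Y\mid D)\quad\text{almost surely.}$$

It remains to match this limit with (2). Let $\eta$ collect the enlarged errors other than $\xi_Z$. In (3), the variables $E_Z$ and $S_Z$ occur only in the equation for $Z$. Substituting all of the other equations therefore gives $Y=g(Z,T\setminus S_Z,\eta)$ and writes $V_Z$ as a function of $(T\setminus S_Z,\eta)$.

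Lemma 2 and (4) give $\eta\perp\!\!\!\perp(E_Z,S_Z)\mid T\setminus S_Z$. Conditioning further on the function $V_Z$ of $(T\setminus S_Z,\eta)$ gives $\eta\perp\!\!\!\perp(E_Z,S_Z)\mid D$. Since $(E_Z,S_Z,D)$ determines $Z$,
$$\mathbb E(Y\mid E_Z,S_Z,D)=\int g(Z,T\setminus S_Z,h)\,\mathbb P(\eta\in dh\mid D).$$
The right side is a function of $(Z,D)$, so it equals $\mathbb E(Y\mid Z,D)$ by the tower property. This proves part 3. $\square$

### 5.2 Additional Results on Ties

**Proof of Proposition 1.** Consider the first round that departs from the tie rule. The chosen gene has $C_Z=0<M_Z$, so it has a child $Z'\in A$ by (6). By (F2), $C_Z=0$ forces the nonempty set $T_{Z'}$ into $U_Z$. Those variants are annotated to the wrong gene.

*The model.* Take no latent variables, one batch with unit efficiencies, and depth measured by time. Let $t_1,t_2,t_3,E_1,E_2,E_3,E_Y$ be independent and uniform on $\{1,2\}$, and set
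$$\widetilde X_1=4(t_1+E_1),\quad\widetilde X_2=\tfrac14\widetilde X_1+t_2+E_2,\quad\widetilde X_3=t_3+E_3,\quad Y=\widetilde X_2+\widetilde X_3+E_Y .$$
All variants and genes cause $Y$ and are selected, so relevance and exchangeability hold.

*The failure.* The first round removes $Y$ and no variant. Symmetry gives $\mathbb E(E_1\mid E_1+E_2)=(E_1+E_2)/2$, and hence
$$\mathbb E(\widetilde X_1\mid\widetilde X_2,\widetilde X_3,T)=2\widetilde X_2+2t_1-2t_2 .$$
In the second round, $\gamma(\widetilde X_1,\cdot)=(2,2,0)$ and $\delta(\widetilde X_1,\cdot)=(1,1,1)$. Thus $\widetilde X_1$ wins $t_1$ and $t_2$. The pair $(t_3,\widetilde X_3)$ is independent of $(t_1,t_2,\widetilde X_1,\widetilde X_2)$, so $C_{\widetilde X_1}=0$. The non-sink $\widetilde X_1$ is therefore a minimizer. Choosing it annotates $t_2$ to $\widetilde X_1$ and produces the edge $\widetilde X_2\to\widetilde X_1$.

*Faithfulness and the score assumption.* Call the seven independent variables *inputs*. After dividing $\widetilde X_1$ by four, each vertex is the sum of its own input and those of its other ancestors. Fix a conditioning set $W$. Follow each input from its vertex toward $Y$, and group the inputs by the first member of $W$ that they meet. Conditioning on $W$ amounts to fixing the group sums. By symmetry, the conditional mean of an input is its group average, or $3/2$ if it meets no member of $W$. All regressions are thus affine.

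For $Z\notin W$, let $F_Z\ne\emptyset$ be the set of inputs that reach $Z$ without meeting $W$. Either $F_Z$ is a proper subset of one group, of size $k$, or its inputs belong to no group and we put $k=\infty$. Each vertex has at most one child, so $Z$ and $Z'$ can be d-connected given $W$ in only two ways.

- A directed path avoiding $W$ runs from $Z$ to $Z'$, say. Then $F_Z\subseteq F_{Z'}$, and the covariance of their residuals given $W$ is $\tfrac14|F_Z|(1-|F_{Z'}|/k)>0$.
- Their paths avoid $W$ until they merge at a collider with a descendant in $W$. Then $F_Z$ and $F_{Z'}$ are disjoint subsets of one group, and the residual covariance is $-\tfrac14|F_Z||F_{Z'}|/k<0$.

Every d-connected pair is therefore dependent and has a nonzero regression coefficient. Every d-separated pair is conditionally independent, as in any structural equation model [5], and has a zero coefficient. Both assumptions follow.

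*Lipschitz continuity.* Both sides of (1) vanish if $I$ is empty. Otherwise, rounding $X_I^{(n)}/n$ recovers the bounded integer vector $\widetilde X_I$ except with probability $O(1/n)$, by Chebyshev's inequality. The response is bounded, and these counts depend on the model only through $\widetilde X_I$. The left side of (1) is thus $O(1/n)$. The central limit theorem for the read proportions bounds the sum on the right below by a positive multiple of $n^{-1/2}$. Hence (1) holds for large $n$. $\square$

**Remark.** One can instead change the comparison that defines $U_Z$ to $\Delta(Z,t)\gamma(Z,t)\ge\delta(Z,t)^2$. We recall this product form from a later version of [1], although we have not verified the attribution. Our proof covers it with arbitrary tie-breaking. The analysis of a sink in Step 2 is unchanged. If $Z$ has a child $Z'\in A$ and $t\in T_{Z'}$, then $t$ does not cause $Z$, so $\Delta(Z,t)=0$ by the invariant and Lemma 2(b). Hence $t\notin U_Z$ and $C_Z>0$, so every minimizer of $C_Z$ is a sink.
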